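# Low-Rank Optimal Value Functions: Tight Sample Complexity via Bilinear Bellman Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies reinforcement learning with a generative model when the optimal $Q$-function is a well-conditioned low-rank matrix with unknown factors. No structure is assumed of the transitions, the rewards, or the values of other policies. With $S$ states and $A$ actions, existing algorithms whose sample complexity scales with $S+A$ lose a factor exponential in the horizon, unless further assumptions are made. We give an algorithm that finds an $\epsilon$-optimal policy from $\widetilde O((S+A)(S+\epsilon^{-2}))$ samples, up to factors polynomial in the horizon and the conditioning. We also show that, when $S=A=n$, every algorithm needs $n^{2-o(1)}$ samples at constant accuracy. The sample complexity is therefore $n^2+n/\epsilon^2$, up to those factors and $n^{o(1)}$. The upper bound applies the bilinear view of Bellman errors of Du et al. (2021) to the error of a matrix estimator.

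## 1 Introduction

Without structural assumptions, learning an $\epsilon$-optimal policy takes on the order of $SA/\epsilon^2$ samples (Azar et al., 2013). If $Q^\star$ is a low-rank $S\times A$ matrix, it has only about $S+A$ parameters. Shah et al. (2020) proposed to exploit this by sampling a few entries of each Bellman backup and completing the rest.

The difficulty is that the backup of an approximate value function need not have low rank. Completion multiplies the error inherited from the next step, and these factors compound. Shah et al. therefore require a small discount factor. Sam et al. (2023) named this the *long horizon barrier*. They proved an exponential lower bound for learners confined to a given subset of entries, and obtained the rate $(S+A)/\epsilon^2$ under additional assumptions. This leaves open what an unrestricted learner can gain from the low rank of $Q^\star$ alone.

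| Work | Requirement beyond a well-conditioned low-rank $Q^\star$ | Samples when $S=A=n$ |
|---|---|---|
| Tabular methods | none | $n^2/\epsilon^2$ |
| Shah et al. (2020) | small discount factor | $n/\epsilon^2$ |
| Sam et al. (2023) | low-rank $Q^\pi$ for near-optimal $\pi$, or low-rank transitions and rewards | $n/\epsilon^2$ |
| Stojanovic et al. (2024) | low-rank $Q^\pi$ for deterministic $\pi$ | $n/\epsilon^2$ |
| **Theorem 5.1** | **none** | $n^2+n/\epsilon^2$ |
| **Theorem 6.1** (lower bounds) | **none** | $n^{2-o(1)}$ and $n/\epsilon^2$ |

*Table 1: Logarithms, and polynomial factors in the horizon, rank and conditioning, are omitted.*

**Our Contributions.** We answer this question with matching upper and lower bounds.

- *The optimal rate at every horizon.* The leading term $(S+A)/\epsilon^2$ is achievable with polynomial dependence on the horizon $H$. The algorithm solves polynomially many linear and second-order cone programs.
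- *Completion without amplification.* Sampling $\widetilde O(S)$ adaptively chosen extra entries lowers the amplification factor of a backup to $1+1/H$.
- *A lower bound for all algorithms.* A guarantee linear in $S+A$ at every accuracy is impossible, even with known transitions. The exponent $2$ in our additive term cannot be improved.

**Organization.** Section 2 discusses related work and Section 3 fixes the setting. Section 4 identifies the bilinear structure, and Section 5 gives the algorithm and its analysis. Section 6 proves the lower bound. Section 7 treats discounted MDPs, and Section 8 concludes.

## 2 Related Work: Models and Techniques

**Low-rank value functions.** The closest results are those in Table 1. Sam et al. (2023) also obtain a guarantee that depends on a suboptimality gap. Their lower bound is consistent with Theorem 5.1, because our learner chooses its entries adaptively. To our knowledge, no earlier result improves on $SA/\epsilon^2$ with polynomial horizon dependence under assumptions on the spectrum of $Q^\star$ alone.

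**Bilinear Classes.** Linearity of $Q^\star$ in known features does not permit sample-efficient learning (Weisz et al., 2021). Du et al. (2021) showed that linearity of both $Q^\star$ and $V^\star$ does, because the Bellman error is then bilinear in the hypothesis and the sampling distribution. Their algorithm, BiLin-UCB, selects an optimistic hypothesis subject to a sum-of-squares constraint on past Bellman errors. Its number of rounds is bounded by a critical information gain. We take this loop and its potential argument from their work.

**Other ingredients.** Anchor rows and columns are used by Shah et al. (2020) and Sam et al. (2023). The identity behind Lemma 4.1 is the doubly robust one in synthetic difference-in-differences (Arkhangelsky et al., 2021). Obtaining weights by duality follows minimax linear estimation (Donoho, 1994). Keeping the design independent of the responses follows Auer (2002). The lower bound uses small-bias sets (Naor and Naor, 1993), and the idea of Weisz et al. (2021) of shrinking a signal geometrically behind hard-to-find actions.

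## 3 Setting

An MDP has $S$ states, $A$ actions and steps $h\in\{0,\dots,H-1\}$. A query $(h,s,a)$ returns an independent reward in $[0,1]$ with mean $r_h(s,a)$ and a next state drawn from $P_h(s,a)$. The optimal values satisfy
$$Q_h^\star=r_h+P_hV_{h+1}^\star,\qquad V_h^\star(s)=\max_aQ_h^\star(s,a),\qquad V_H^\star=0.$$
A policy $\pi$ is $\epsilon$-optimal if $\|V_0^\star-V_0^\pi\|_\infty\le\epsilon$.

**Definition 3.1 (Regularity).** Let $\kappa\ge1$. A matrix $Q\in[0,H]^{S\times A}$ is *$\kappa$-regular* if each of its nonzero singular values is at least $H\sqrt{SA}/\kappa$. An MDP is $\kappa$-regular if every $Q_h^\star$ is.

This one parameter summarizes the usual conditions for matrix completion. Let $Q=U\Sigma W^\top$ be the compact singular value decomposition, and write $U_s,W_a$ for the rows of $U,W$. Since $\|\Sigma U_s\|_2=\|Q(s,\cdot)\|_2\le H\sqrt A$, and likewise for columns,
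$$\|U_s\|_2^2\le\kappa^2/S,\qquad \|W_a\|_2^2\le\kappa^2/A.\tag{1}$$
Thus the rank and incoherence are at most $\kappa^2$, and the condition number is at most $\kappa$. Conversely, a matrix with rank $d$, condition number $\kappa_0$ and root-mean-square entry $\varsigma$ is $(H\kappa_0\sqrt d/\varsigma)$-regular. The learner knows $\kappa$.

**Notation.** We write $z=(s,a)$ for a pair and $[k]=\{1,\dots,k\}$. The symbol $\widetilde O$ hides logarithms of $S,A,H,\kappa,1/\epsilon$ and $1/\delta$.

## 4 Bilinear Structure of a Low-Rank Backup

Fix one step and drop its index. Then $Q=r+PV$ is $\kappa$-regular. We hold an estimate $\widehat V\in[0,H]^S$, whose error $e=V-\widehat V$ satisfies $\|e\|_\infty\le\Delta$. A query at $z$ gives an unbiased sample, lying in $[0,2H]$, of
$$B(z)=r(z)+P_z\widehat V=Q(z)-P_ze.$$

### 4.1 Warmup: the linear $Q^\star/V^\star$ model

Every $V\in\mathbb R^S$ is linear in the state indicators. If $Q$ belonged to a known subspace, we would therefore be in the linear $Q^\star/V^\star$ model of Du et al. (2021).

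Two obstacles remain. Low-rank matrices do not form a subspace, so we linearize them. The general guarantee for that model is also cubic in the dimension. We avoid this cost by using the optimistic loop only to choose the pairs to sample.

### 4.2 Linearization

Draw a list $I$ of $k$ states and a list $J$ of $k$ actions, independently and uniformly. The *anchors* $\mathcal K$ are the pairs whose state is in $I$ or whose action is in $J$.

We use the matrix Chernoff bound (Tropp, 2012). Consider independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose sum has mean $\mu\,\mathrm{Id}$. The smallest eigenvalue of the sum is below $\mu/2$ with probability at most $de^{-\mu/(8R)}$. Hence, by (1), except with probability $2SAe^{-k/(8\kappa^2)}$,
$$U_I^\top U_I\succeq\frac k{2S}\mathrm{Id},\qquad W_J^\top W_J\succeq\frac k{2A}\mathrm{Id}.\tag{2}$$

Given a pilot estimate $Y$ of $Q$ on $\mathcal K$, define
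$$\alpha_s\in\arg\min_{\|\alpha\|_1\le2\kappa}\|Y(s,J)-\alpha^\top Y(I,J)\|_\infty,\qquad
\beta_a\in\arg\min_{\|\beta\|_1\le2\kappa}\|Y(I,a)-Y(I,J)\beta\|_\infty.$$
For $z=(s,a)$, let $g_z\in\mathbb R^{\mathcal K}$ represent the linear functional
$$\langle g_z,M\rangle=\alpha_s^\top M(I,a)+M(s,J)\beta_a-\alpha_s^\top M(I,J)\beta_a.$$
Then $\|g_z\|_1\le C:=8\kappa^2$.

**Lemma 4.1 (Second-order error).** If (2) holds and $\|Y-Q_{\mathcal K}\|_\infty\le2\Delta$, then for every $z$,
$$|Q(z)-\langle g_z,Q_{\mathcal K}\rangle|\le288\kappa^3\Delta^2/H.$$

*Proof.* Assume $Q\ne0$, as otherwise the claim is trivial. The vector $\alpha^\star=U_I(U_I^\top U_I)^{-1}U_s$ satisfies $\alpha^{\star\top}Q(I,\cdot)=Q(s,\cdot)$. By (1) and (2), $\|\alpha^\star\|_2\le\kappa\sqrt{2/k}$, so it is feasible. Its objective value is at most $2\Delta(1+2\kappa)\le6\kappa\Delta$. Therefore
$$\|Q(s,J)-\alpha_s^\top Q(I,J)\|_\infty\le12\kappa\Delta.$$

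Put $x=U_s-U_I^\top\alpha_s$ and $y=W_a-W_J^\top\beta_a$. The vector just bounded is $W_J\Sigma x$, so (2) gives $\|\Sigma x\|_2\le12\kappa\Delta\sqrt{2A}$. Symmetrically, $\|\Sigma y\|_2\le12\kappa\Delta\sqrt{2S}$. Finally,
$$Q(z)-\langle g_z,Q_{\mathcal K}\rangle=x^\top\Sigma y=(\Sigma x)^\top\Sigma^{-1}(\Sigma y),$$
and $\|\Sigma^{-1}\|\le\kappa/(H\sqrt{SA})$. ∎

### 4.3 The hypothesis class

A hypothesis is a pair $f=(v,u)\in\mathbb R^S\times\mathbb R^{\mathcal K}$. It describes a possible error $v$ in the next value function and a possible noise vector $u$ at the anchors. Given empirical transition rows $\widehat P_z$, define
$$Q_f(z)=\langle g_z,\widehat P_{\mathcal K}v+u\rangle,\qquad \ell_z(f)=Q_f(z)-\widehat P_zv.$$
Here $Q_f$ is the error that completion would produce, and $\ell_z(f)$ is its Bellman error. For any $\rho>0$ we have the bilinear form
$$\frac{\ell_z(f)}\rho=\langle w(f),X(z)\rangle,\qquad
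w(f)=\Big(\frac v{\sqrt S},\frac{Cu}\rho\Big),\qquad
X(z)=\Big(\frac{\sqrt S}\rho\big(\widehat P_{\mathcal K}^\top g_z-\widehat P_z^\top\big),\frac{g_z}C\Big).\tag{3}$$

The value $Q_f(z)$ can be computed without visiting $z$. If $\|v\|_\infty\le1$ and $Q_f(z)>1+\tau$, then $\ell_z(f)>\tau$ whatever $\widehat P_z$ turns out to be. So a pair at which errors can be amplified is certain to yield a new constraint.

## 5 The Algorithm and Theory

Algorithm 1 performs one backup. Given $\tau\in(0,1]$, $\Delta>0$ and $\delta\in(0,1)$, set
$$\iota=\ln\frac{8SA}\delta,\qquad k=\lceil8\kappa^2\iota\rceil,\qquad \rho=\frac\tau3,\qquad m=\Big\lceil\frac{3\cdot10^5\,\kappa^4H^2\iota}{\tau^4\Delta^2}\Big\rceil.$$

> **Algorithm 1: Balanced backup of $\widehat V$**
>
> 1. Draw $I,J$. At each anchor $z$, use $m$ queries to form an average $Y(z)$ of samples of $B(z)$, and $m$ more to form $\widehat P_z$. Compute all $g_z$.
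> 2. For $t=0,1,\dots$, maximize $Q_f(z)$ over all pairs $z$ and all $f=(v,u)$ satisfying
> $$\|v\|_\infty\le1,\qquad\|u\|_2\le\rho/C,\qquad\sum_{j<t}\ell_{z_j}(f)^2\le\rho^2.$$
> If the maximum is at most $1+\tau$, go to Step 3. Otherwise call the maximizer $(z_t,f_t)$, and form $\widehat P_{z_t}$ from $m$ queries unless it is already defined.
> 3. For each $z$, choose $c\in\mathbb R^t$ and $b=g_z-\sum_jc_jg_{z_j}$ to minimize
> $$\Big\|b^\top\widehat P_{\mathcal K}+\sum_jc_j\widehat P_{z_j}\Big\|_1+\frac\rho C\|b\|_2+\rho\|c\|_2.\tag{4}$$
> 4. Using $m$ fresh queries for each anchor and each $j$, form independent averages $\widehat B_{\mathcal K}$ and $\widehat B_j$. For each $z$, return $\widehat Q(z)=\langle b,\widehat B_{\mathcal K}\rangle+\sum_jc_j\widehat B_j$.

### 5.1 Main Theory: Learning with a Low-Rank $Q^\star$

**Theorem 5.1.** Let the MDP be $\kappa$-regular and let $\epsilon,\delta\in(0,1)$. Backward induction with Algorithm 1 uses
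$$\widetilde O\Big(\kappa^6H^9\,(S+A)\Big(\frac1{\epsilon^2}+\kappa^6S\Big)\Big)$$
queries. With probability at least $1-\delta$, its estimates satisfy $\max_h\|\widehat Q_h-Q_h^\star\|_\infty\le\epsilon/(2H)$, and their greedy policy is $\epsilon$-optimal.

### 5.2 Proof of Theorem 5.1

Define
$$L=\frac{(C+1)^2}{\rho^2},\qquad T=S\lceil2\log_2(2SL)\rceil,\qquad\Delta_0=\frac{\tau^2H}{12096\,\kappa^3\sqrt T}.$$
We first state the main lemma and deduce the theorem from it.

**Lemma 5.1 (One backup).** Suppose $Q$ is $\kappa$-regular and $\|e\|_\infty\le\Delta\le\Delta_0$. Algorithm 1 makes at most $m(3k(S+A)+2T)$ queries. With probability at least $1-\delta$,
$$\|\widehat Q-Q\|_\infty\le(1+\tau)\|e\|_\infty+\tau\Delta/2.$$

*Proof of Theorem 5.1.* At every step use $\tau=1/H$, $\Delta=\min\{\epsilon/(2H),\Delta_0\}$ and failure probability $\delta/H$. Start from $\widehat V_H=0$, and let $\widehat V_h$ be $\max_a\widehat Q_h(\cdot,a)$ clipped to $[0,H]$. Neither maximizing nor clipping increases the error. By induction, the error after $j\le H$ backups is at most
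$$\big((1+1/H)^j-1\big)\Delta/2\le\Delta,$$
so Lemma 5.1 applies at every step.

Each greedy action is within $2\Delta$ of optimal for $Q_h^\star$. The policy therefore loses at most $2H\Delta\le\epsilon$. The number of queries is $\widetilde O(\kappa^6H^7(S+A)/\Delta^2)$, and $\Delta^{-2}=\widetilde O(H^2\epsilon^{-2}+H^2\kappa^6S)$. ∎

It remains to prove Lemma 5.1. The vectors $X(z)$ have dimension $S+|\mathcal K|$, but their critical information gain is only $\widetilde O(S)$.

**Lemma 5.2 (Number of rounds).** Step 2 selects fewer than $T$ pairs.

*Proof.* Suppose it selects $z_0,\dots,z_{T-1}$. Let $\Lambda_t=\mathrm{Id}+\sum_{j<t}X(z_j)X(z_j)^\top$. The constraints and (3) give $w(f_t)^\top\Lambda_tw(f_t)\le3$. Also $\langle w(f_t),X(z_t)\rangle>\tau/\rho=3$. By Cauchy–Schwarz, $X(z_t)^\top\Lambda_t^{-1}X(z_t)>3$. The matrix determinant lemma then gives $\det\Lambda_T>4^T$.

Let $G_1,G_2$ be the $T\times T$ Gram matrices of the two blocks of the vectors $X(z_t)$. Both are positive semidefinite, so
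$$\det\Lambda_T=\det(\mathrm{Id}+G_1+G_2)\le\det(\mathrm{Id}+G_1)\det(\mathrm{Id}+G_2).$$
The matrix $G_1$ has rank at most $S$ and trace at most $TSL$. By the AM–GM inequality, the first factor is at most $(1+TL)^S$. The diagonal entries of $G_2$ are at most $1$, so the second factor is at most $2^T$ by Hadamard's inequality.

With $x=T/S$, we obtain $2^x<1+xSL$. But $2^{x/2}\ge2SL$, and $2^{x/2}\ge x$ because $x\ge4$. Hence $2^x\ge2xSL$, a contradiction. ∎

**Lemma 5.3 (Balanced weights).** For every $z$, the minimum of (4) is at most $1+\tau$.

*Proof.* Consider
$$\mathcal L(f,c)=Q_f(z)-\sum_jc_j\ell_{z_j}(f)+\rho\|c\|_2,$$
where $f$ ranges over the compact convex set $\|v\|_\infty\le1$, $\|u\|_2\le\rho/C$. The infimum over $c$ equals $Q_f(z)$ if $\sum_j\ell_{z_j}(f)^2\le\rho^2$, and is $-\infty$ otherwise. The stopping rule therefore gives $\max_f\inf_c\mathcal L\le1+\tau$.

On the other hand,
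$$\mathcal L(f,c)=\Big(b^\top\widehat P_{\mathcal K}+\sum_jc_j\widehat P_{z_j}\Big)v+\langle b,u\rangle+\rho\|c\|_2,$$
whose maximum over $f$ is (4). Since $\mathcal L$ is affine in $f$ and convex in $c$, the minimax theorem proves the bound. The minimum is attained because (4) is coercive. ∎

*Proof of Lemma 5.1.* The query count follows from Lemma 5.2.

Regard $\widehat P_z$ as drawn in advance for every pair, and revealed when requested. The vector $e$ is fixed before this backup begins. By Section 4.2 and Hoeffding's inequality, except with probability $6SAe^{-\iota}$, the bounds (2) hold together with
$$\|Y-B_{\mathcal K}\|_\infty\le\Delta,\qquad\max_z|(P_z-\widehat P_z)e|\le\Delta\sqrt{2\iota/m}.$$
In particular, Lemma 4.1 applies.

Fix $z$. Lemma 5.3 gives $\|c\|_2\le6/\tau$ and $\|b\|_2\le6C/\tau$. Also $\|b\|_1\le C(1+\|c\|_1)$. Hence
$$1+\|c\|_1\le\frac{7\sqrt T}\tau,\qquad\|(b,c)\|_1\le\frac{63\kappa^2\sqrt T}\tau,\qquad\|(b,c)\|_2\le\frac{54\kappa^2}\tau.$$
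For a function $M$ on pairs, write $\mathcal E(M)=\langle b,M_{\mathcal K}\rangle+\sum_jc_jM(z_j)$. Since $Q=B+Pe$,
$$Q(z)-\widehat Q(z)=\mathcal E(\widehat Pe)+\big[Q(z)-\mathcal E(Q)\big]+\mathcal E\big((P-\widehat P)e\big)+\big[\mathcal E(B)-\widehat Q(z)\big].$$
We bound the absolute values of the four terms.

1. By Lemma 5.3, the first is at most $(1+\tau)\|e\|_\infty$.
2. Put $\xi(z)=Q(z)-\langle g_z,Q_{\mathcal K}\rangle$. The second term equals $\xi(z)-\sum_jc_j\xi(z_j)$. It is at most $(7\sqrt T/\tau)\cdot288\kappa^3\Delta^2/H\le\tau\Delta/6$, since $\Delta\le\Delta_0$.
3. The third is at most $(63\kappa^2\sqrt T/\tau)\,\Delta\sqrt{2\iota/m}\le\tau\Delta/6$. Here we used $T\le H^2/\Delta^2$, which also follows from $\Delta\le\Delta_0$.
4. The weights are fixed before the samples of Step 4 are drawn. By Hoeffding's inequality, except with probability $2e^{-\iota}$, the fourth is at most $(54\kappa^2H/\tau)\sqrt{2\iota/m}\le\tau\Delta/6$.

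After a union bound over $z$, the total failure probability is at most $8SAe^{-\iota}=\delta$. ∎

## 6 Sample Complexity Lower Bound

Lemma 5.1 requires accuracy of order $S^{-1/2}$, which causes the additive term in Theorem 5.1. We now show that this term is unavoidable. The construction starts with a signal of size about $S^{-1/2}$ and doubles it repeatedly, without making it easier to detect.

**Theorem 6.1.** Consider algorithms that make at most $N$ queries and return an $\epsilon$-optimal policy with probability at least $2/3$.

(a) For every $\eta>0$ and infinitely many $n$, there is a family of $n^\eta$-regular MDPs with $S=A=n$ and $H=O_\eta(\log n)$ on which $\epsilon=1/20$ requires $N\ge n^{2-\eta}$. All members of the family have the same transitions.

(b) For $A\ge6$ and $\epsilon\le1/12$, there is a family of $2$-regular MDPs with $H=1$ that requires $N\ge A/(72\epsilon^2)$.

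In particular, no algorithm has sample complexity $(S+A)^{2-c}\,\mathrm{poly}(\kappa,H,1/\epsilon)$ for a constant $c>0$. By (1), this remains true if the polynomial is in the rank, incoherence and condition number in place of $\kappa$.

### 6.1 Two building blocks

Fix an integer $q\ge2$, and let $D$ be a sufficiently large power of $4$. A *digit* is an element of $\mathbb B=\mathbb F_2^{\log_2D}$. Let $\mathbb G=\mathbb B^q$ and $n=D^{q+2}$. An action is a tuple
$$a=(\bar a,a_1,a_2,\mathrm{pad})\in\mathbb G\times\{\pm1\}^2\times[D^2/4].$$
The hidden parameter is $\theta=(\theta^1,\theta^2)\in\mathbb G^2$, with digits $\theta_1,\dots,\theta_{2q}$.

Rewards are Bernoulli with mean $1/2+\bar r$, where $|\bar r|\le1/4$. Throughout the construction, "reward" and "value" refer to $\bar r$. The true values differ from these by a constant in each layer.

We build the layers from last to first. Each has at most $n/2$ *working states*. It also has *null states*, which have reward zero and lead to null states. A layer is *plain* if its working states depend on the action only through the first digit $x$ of $\bar a$.

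For $k\in[2q]$ and $p\le q$, let $\theta[k,p]$ be the $p$ cyclically consecutive digits starting at $\theta_k$, within the string $\theta^1$ or $\theta^2$ that contains it. An *$(\omega,p)$-encoding* is a set of states $(k,y)\in[2q]\times\mathbb B^p$ in one layer, with optimal values
$$\omega\,\mathbf 1\{\theta[k,p]=y\}.$$
One plain layer converts an $(\omega,p)$-encoding into an $(\omega,p-1)$-encoding: from $(k,y)$, action $x$ leads to $(k,yx)$ with reward zero.

A *program* is a layered branching program that reads $\theta_1,\dots,\theta_{2q}$ in order. It may have many start nodes, and its outputs lie in $[-1,1]$. Its width is the largest number of nodes in a level.

**Lemma 6.1 (Evaluating programs).** Suppose we have an $(\omega,1)$-encoding with $\omega\le1/4$, and a program of width $W$. Put $\lambda=\omega/(16q)$. We can prepend $2q$ plain layers, each with at most $W+2qD$ working states, so that every start node has optimal value $\lambda$ times its output on $\theta$. The new rewards and transitions do not depend on $\theta$.

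*Proof.* Copy the encoding through the new layers by deterministic zero-reward transitions. Let $\nu=1/(4q)$ and $\lambda_k=\lambda(1-\nu)^{-(k-1)}\le2\lambda$.

At a node that reads $\theta_k$, action $x$ has reward $-\nu\omega$. With probability $\nu$ it leads to the encoding state $(k,x)$, and otherwise to the node's $x$-successor. When $k=2q$, replace the successor by a null state and add $\lambda_{2q}$ times its output to the reward.

We claim that a node at level $k$ has value $\lambda_k$ times its output on the remaining digits. By backward induction, action $x$ has value
$$-\nu\omega\,\mathbf 1\{x\ne\theta_k\}+\lambda_k\cdot(\text{output from the }x\text{-successor}).$$
Since $2\lambda_k\le4\lambda=\nu\omega$, the action $x=\theta_k$ is optimal. This proves the claim. ∎

Set $\Gamma=64q-1/4$. The next lemma gives a low-rank kernel with peak $\Gamma$ that can be imitated, away from its peak, by an average of functions bounded by $1$.

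**Lemma 6.2 (Removing a peak).** There are $K$ and $F:\{\pm1\}^K\to[-1,1]$, depending only on $q$, with the following property. For all large $D$ and all $\lambda\in[D^{-q/2}/(16q),1]$, there exist

- an average $\phi$ of $D$ characters of $\mathbb G$, and
- $M=\lceil8\lambda^{-2}\ln(4D^q)\rceil$ tuples $\chi^1,\dots,\chi^M$, each of $K$ characters,

such that $\tilde\phi(u)=\frac1M\sum_iF(\chi^i(u))$ satisfies $|\tilde\phi(u)-\Gamma\phi(u)|\le\lambda$ for all $u\ne0$.

*Proof.* Let $h(x)$ be $\Gamma x$ clipped to $[-1/4,1/4]$. The function $(h(x)-\Gamma x)/x^{3q}$ vanishes near zero and is continuous on $[-1,1]$. Approximate it there within $1/4$ by a polynomial $R_1$. Then $R(x)=\Gamma x+x^{3q}R_1(x)$ satisfies $|R|\le1/2$ on $[-1,1]$.

Define $F$ by replacing each power $x^j$ in $R$ with the average of all products of $j$ distinct coordinates. That average differs from the $j$th power of the coordinate mean by at most $j^2/K$. Hence $|F|\le1$ for large $K$. On independent signs with mean $x$, the expectation of $F$ is exactly $R(x)$.

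Choose $D$ characters uniformly at random. By Hoeffding's inequality and a union bound, some choice has $|\phi(u)|\le D^{-1/3}$ for all $u\ne0$. For such $u$,
$$|R(\phi(u))-\Gamma\phi(u)|=O_q(D^{-q})\le\lambda/2.$$
Now draw every entry of every tuple independently from these $D$ characters. Then $\mathbb E\,\tilde\phi(u)=R(\phi(u))$. The probability of a deviation above $\lambda/2$ at some $u$ is at most $2D^qe^{-M\lambda^2/8}\le1/2$. ∎

### 6.2 Proof of Theorem 6.1

**The last layer.** Give state $(k,y)$ the reward $D^{-q/2}\mathbf 1\{\theta[k,q]=y\}$ under every action. This is a plain layer with a $(D^{-q/2},q)$-encoding.

**Doubling the scale.** Suppose we have an encoding at scale $\omega\in[D^{-q/2},1/16]$. Convert it into an $(\omega,1)$-encoding. Let $p$ be the least positive integer with $D^p\ge D^q\omega^2$. Then $p\le q$ and
$$D^q\omega^2\le D^p\le D^{q+1}\omega^2.\tag{5}$$
Apply Lemma 6.2 with $\lambda=\omega/(16q)$. Define $E(0)=0$ and, for $u\ne0$,
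$$E(u)=\frac{\tilde\phi(u)-\Gamma\phi(u)}\lambda\in[-1,1].$$
For $k\in[2q]$, let $t(k)\in\{1,2\}$ index the string that does *not* contain digit $k$. Use Lemma 6.1 to evaluate a program with two kinds of start node.

- The node $(t,\bar a)\in\{1,2\}\times\mathbb G$ outputs $E(\bar a+\theta^t)$. It keeps a running sum in $\mathbb G$, so these nodes need total width $2D^q$.
- The node $(k,y,i,\sigma,\sigma_0)\in[2q]\times\mathbb B^p\times[M]\times\{\pm1\}^K\times\{\pm1\}$ outputs
$$\tfrac12\mathbf 1\{\theta[k,p]=y\}\Big(F\big(\sigma\odot\chi^i(\theta^{t(k)})\big)+\sigma_0/4\Big),$$
where $\odot$ is the coordinatewise product. Characters factor over digits, so it suffices to update $\sigma$ and keep one flag for agreement with $y$. These nodes need total width $2qD^pM2^{K+2}$.

By (5), the width is $O_q(D^{q+1}\log D)$, so the working states fit.

Now prepend an *amplifying layer* with working states $(k,y)\in[2q]\times\mathbb B^p$, and write $t=t(k)$. Action $a$ leads to the start node $(k,y,i,\chi^i(\bar a),a_t)$, with $i$ uniform in $[M]$. Its reward is
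$$\tfrac\lambda2\big(\Gamma-\tilde\phi(0)\big)\,\mathbf 1\{\theta[k,p]=y,\ \bar a=\theta^t\},\tag{6}$$
which lies in $[0,3\omega]$. The expected next value is
$$\tfrac\lambda2\mathbf 1\{\theta[k,p]=y\}\big(\tilde\phi(\bar a+\theta^t)+a_t/4\big).$$
Put $\psi_t(a)=a_t/4+\lambda E(\bar a+\theta^t)$. Adding the last two displays, the optimal action value is
$$\tfrac\lambda2\mathbf 1\{\theta[k,p]=y\}\big(\Gamma\phi(\bar a+\theta^t)+\psi_t(a)\big).\tag{7}$$
The last factor is at most $5/4$ when $\bar a\ne\theta^t$. Its maximum is $\Gamma+1/4=64q$, attained at $\bar a=\theta^t$ and $a_t=1$. The layer is therefore a $(2\omega,p)$-encoding.

Repeat until the scale is $1/8$, and convert to a $(1/8,1)$-encoding. Prepend an initial state from which action $x$ leads to $(1,x)$. The horizon is $H=O(q^2\log D)$.

**Regularity.** Assign to each layer a list of $d\le D+3$ functions of the action.

- In a plain layer, list $\chi/4$ for each character $\chi$ of the first digit.
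- In an amplifying layer, list $\psi_1$ and $\psi_2$. Also list $\chi/4$ for each distinct character among the trivial one and those in $\phi$.

The span $\mathcal R$ of the list contains the constants. It also contains every working row. For amplifying layers this follows from (7) and the identity $\chi(\bar a+\theta^t)=\chi(\theta^t)\chi(\bar a)$.

For each listed function, add $n_0=\lfloor n/(4d)\rfloor$ states with that row of action values. The row $\chi/4$ is realized by that reward and a transition to a null state. The row $\psi_t$ is realized by reward $a_t/4$ and a transition to the start node $(t,\bar a)$. Make all remaining states null. There are at least $dn_0$ of them.

Let $\Psi$ be the $d\times n$ matrix of listed functions. It is one quarter of a sign matrix with orthogonal rows, plus a perturbation of Frobenius norm at most $\lambda\sqrt{2n}$ in amplifying layers. Since $\lambda\le1/256$, we have $\sigma_d(\Psi)\ge\sqrt n/8$.

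Pair each added row of the true matrix $Q_h^\star$ with a distinct null row. The difference within a pair is the listed function. Thus, for every unit vector $y\in\mathcal R$,
$$\|Q_h^\star y\|_2^2\ge\frac{n_0}2\|\Psi y\|_2^2\ge\frac{n^2}{1024\,d}.$$
All rows of $Q_h^\star$ lie in $\mathcal R$, so the MDP is $32H\sqrt{D+3}$-regular. For large $D$, this parameter is at most $D=n^{1/(q+2)}$.

**Information.** Only the working rewards of the last layer and the rewards (6) depend on $\theta$. Let $\mathbb P_\theta$ be the law of the algorithm's transcript. Let $\mathbb P_0$ be its law when those rewards are set to zero. Draw $\theta$ uniformly.

For $|x|\le1/4$ we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+x))\le4x^2$. A fixed query in the last layer thus contributes at most $4D^{-2q}$ on average over $\theta$. The two conditions in (6) concern different strings, so they hold together with probability $D^{-p-q}$. By (5), a fixed query in an amplifying layer contributes at most $36\omega^2D^{-p-q}\le36D^{-2q}$.

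The expected query counts under $\mathbb P_0$ do not depend on $\theta$. The chain rule therefore gives
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le36ND^{-2q}.$$
A $1/20$-optimal policy plays $x=\theta_1$ at the initial state with probability at least $3/5$, and so identifies $\theta_1$. Under $\mathbb P_0$, any guess is correct with probability $1/D$. Pinsker's and Jensen's inequalities yield
$$\tfrac23\le\tfrac1D+\sqrt{18ND^{-2q}}.$$
Hence $N\ge D^{2q}/72=n^{2-4/(q+2)}/72$. Choosing $q$ with $4/(q+2)<\eta$ proves (a).

For (b), give action $a$ a Bernoulli reward with mean $1/2+3\epsilon\mathbf 1\{a=\theta\}$ at every state, where $\theta$ is a uniform action. This matrix has rank one and is $2$-regular. An $\epsilon$-optimal policy identifies $\theta$. The same argument gives $2/3\le1/A+\sqrt{18N\epsilon^2/A}$, which proves the claim. ∎

## 7 Extension to Discounted MDPs

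Consider a stationary MDP with discount factor $\gamma\in(0,1)$, and read Definition 3.1 with $H=1/(1-\gamma)$. The first result obtains the leading term $(S+A)/\epsilon^2$ with no restriction on $\gamma$.

**Corollary 7.1.** If $Q^\star$ is $\kappa$-regular, an $\epsilon$-optimal policy can be found with probability $1-\delta$ from
$$\widetilde O\big(\kappa^6H^5S^2A+\kappa^6H^9(S+A)/\epsilon^2\big)$$
queries.

*Proof.* Take $\tau=(1-\gamma)/3$, so that $\Delta_0<1$. The tabular estimator of Azar et al. (2013) attains $\|\widehat Q-Q^\star\|_\infty\le\Delta_0$ with probability $1-\delta/2$ from $\widetilde O(SAH^3/\Delta_0^2)$ queries.

Given an estimate with error at most $\Delta\le\Delta_0$, apply Lemma 5.1 with $V=\gamma V^\star$ and with $\widehat V$ equal to $\gamma$ times the clipped row maximum of $\widehat Q$. The new error is at most
$$(1+\tau)\gamma\Delta+\tau\Delta/2\le(1+\gamma)\Delta/2.$$
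After $\widetilde O(H)$ calls, which share the remaining failure probability, the error is at most $\epsilon/(2H)$. The greedy policy is then $\epsilon$-optimal. Each call costs $\widetilde O(\kappa^6H^8(S+A)/\epsilon^2)$. ∎

The second result shows that a guarantee linear in $S+A$ at every accuracy does need a restriction like that of Shah et al. (2020), even at constant rank.

**Theorem 7.1.** For every $\gamma\in(0,1)$ and $n\ge6$, there is a family of discounted MDPs with $S=A=3n$, $\operatorname{rank}Q^\star=3$ and $\kappa\le480H/\gamma^2$ on which finding a $(\gamma^2/40)$-optimal policy with probability $2/3$ requires $n^2/2$ queries.

*Proof.* Center rewards as in Section 6. Let $t=2/\gamma-1$ and $c=\gamma^2/16$. For a uniform hidden pair $(i^\star,j^\star)\in[n]^2$, put
$$u_i=1+t\mathbf 1\{i=i^\star\},\qquad v_j=1+t\mathbf 1\{j=j^\star\}.$$
Use $n$ row states, $n$ column states, $n$ null states, and three blocks of $n$ actions.

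Action $j$ of the first block at row state $i$ has reward $c(t^2\mathbf 1\{(i,j)=(i^\star,j^\star)\}-1)$. It leads to row state $i$ or column state $j$ with equal probability. Action $i$ of the second block at column state $j$ does the same. All other pairs have reward zero and lead to a null state.

The Bellman equations are solved by action values $cu_iv_j$ on those two blocks and zero elsewhere. Indeed, the state values are then $2cu_i/\gamma$ and $2cv_j/\gamma$, and the reward equals $c(u_iv_j-u_i-v_j)$. Undoing the centering,
$$Q^\star=\tfrac H2\mathbf 1\mathbf 1^\top+c\,(u,0,0)(v,0,0)^\top+c\,(0,v,0)(0,u,0)^\top.$$
A combination of the three left vectors, or of the three right vectors, with coefficients $x=(x_0,x_1,x_2)$ has squared norm at least
$$(n-1)\big[x_0^2+(x_0+x_1)^2+(x_0+x_2)^2\big]\ge(n-1)\|x\|_2^2/5.$$
Hence $\sigma_3(Q^\star)\ge c(n-1)/5$, which gives the stated $\kappa$.

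At a row state, every action other than $j^\star$ has gap at least $c$. A $(\gamma^2/40)$-optimal policy therefore identifies $j^\star$. Until one of the two exceptional pairs is queried, the transcript can be coupled with one that is independent of $(i^\star,j^\star)$. The success probability after $N$ queries is thus at most $1/n+N/n^2$. ∎

## 8 Conclusion

A well-conditioned low-rank $Q^\star$ yields the rate $(S+A)/\epsilon^2$ at any horizon, at the price of an additive term that is quadratic when $S=A$. In that case both terms are necessary.

Several finer questions remain. We have not optimized the powers of $\kappa$ and $H$, or determined the additive term when $S$ and $A$ differ greatly. The finite-horizon lower bound uses rank up to $n^\eta$, so it does not exclude better dependence on $n$ at a superpolynomial cost in the rank. In the discounted setting, our bounds on the additive term differ by a factor of $S$.
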